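# WHICH CENSORED REGRESSION MODELS ALLOW THE TRANSFER OF TAIL INFORMATION?

Claude

*Autonomous unpublished manuscript*

Write a regression as $Y=g_X(\varepsilon)$, where $g_x$ is the quantile–quantile map from a lightly censored covariate value to the value $x$, and call any class of such maps a model. We ask when a model allows the tail of $Y$ to be recovered at a heavily censored covariate value. First we treat an arbitrary class that leaves the location and the lower tail free and whose log-derivatives are uniformly bounded in size and variation. Under pointwise Hölder smoothness in the covariate and bounds on the error density, the minimax rate is, up to constants, a modulus of continuation of the class evaluated at the usual nonparametric rate. Next we treat all path-connected groups of increasing homeomorphisms without a common fixed point, with no assumption of smoothness or finite dimension. Such a model allows uniformly consistent transfer if and only if, on a suitable response scale, it is the location-scale model or consists of periodic perturbations of the identity. The location-scale model is the only one of these that cannot be weakened. Finally, among group models containing both the Cox and the accelerated failure time models, exactly one is maximal without being vacuous. It has four regression functions. For parameters in a compact set and a continuously differentiable baseline that is not self-similar, it transfers the tail at the usual rate.

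*AMS subject classifications.* Primary 62N02, 62G05, 62C20; secondary 57S05.

*Key words and phrases.* Location-scale model, minimax rate, quantile–quantile map, right censoring, tail extrapolation, transformation group.

## 1. Introduction.

Let $Y$ be a monotone transformation of a lifetime, $X\in\mathbb R^d$ a covariate, and $C$ a censoring time that is independent of $Y$ given $X$. The data are $n$ independent copies of $(X,Z,\Delta)$, with $Z=\min(Y,C)$ and $\Delta=I(Y\le C)$. Without further structure, the conditional distribution function $F(y\mid x)$ can be estimated only as far as the follow-up at $x$ reaches [Beran (1981)]. Akritas (1994) asked how the missing tail might be borrowed from covariate values with longer follow-up. Van Keilegom and Akritas (1999) achieved this under the model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad \varepsilon\text{ independent of }X. \tag{1.1}$$

Censored location and location-scale models were studied further by Lewbel and Linton (2002), Chen, Dahl and Khan (2005) and Heuchenne and Van Keilegom (2010). Neumeyer, Noh and Van Keilegom (2016) added a transformation of the response, for complete data. Escobar-Bach and Van Keilegom (2019) extrapolate beyond the follow-up by extreme value theory. Each of these papers begins by choosing a model. Van Keilegom and Akritas call (1.1) "the weakest possible condition" for a transfer, but do not make this a theorem. To our knowledge it has not been determined which models allow a transfer, or at what cost in accuracy. These are the questions studied here.

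Let $x_1$ be a lightly censored covariate value and $x_0$ a heavily censored one. Suppose the conditional distribution functions are continuous and strictly increasing, and put

$$F_e=F(\cdot\mid x_1),\qquad g_x=F^{-1}(\cdot\mid x)\circ F_e . \tag{1.2}$$

Then $Y=g_X(\varepsilon)$, where $\varepsilon$ has distribution $F_e$ and is independent of $X$. This representation, which goes with the shift function of Doksum (1974), assumes nothing further. A *model* is a class $\mathscr G$ in which all the maps $g_x$ are assumed to lie, while $F_e$ is unknown. Model (1.1) is the class of increasing affine maps.

Our first result, Theorem 3.1, gives the minimax rate of tail transfer for an arbitrary class satisfying the regularity condition (A3) below. The rate is $\omega(n^{-s/(2s+d)})$, up to constants inside and outside $\omega$. Here $s$ is the smoothness in the covariate, and $\omega(\delta)$ measures how far apart two members of $\mathscr G$ can be in the tail if they are within $\delta$ on the observed range. The class need be neither convex nor finite dimensional, and a single minimum distance construction attains the rate.

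It follows that among arbitrary classes there is no weakest model. But (1.1) has a further property: it says that all conditional distributions have the *same shape*, and sameness is an equivalence relation. A class defines an equivalence relation exactly when it is a group. Theorems 3.2 and 3.3 decide the transfer problem for all path-connected groups without a common fixed point. Up to a change of response scale, **the location-scale model is the only such model that permits uniformly consistent transfer and cannot be weakened**. In every larger one, all continuations of the tail are statistically indistinguishable in the worst case.

Theorem 3.4 extends the structural conclusion to covariates that also act on the cumulative hazard. It identifies the unique maximal nonvacuous group model containing the Cox and accelerated failure time models.

Several ingredients come from elsewhere. Moduli of continuity entered minimax theory with Donoho and Liu (1991). Their modulus uses Hellinger distance, and their general attainability theory uses convexity. We obtain a supremum-norm modulus without convexity by constructing an error distribution that is almost invariant under a given map. The construction combines Følner-type averaging along orbits with Denjoy's distortion estimate [see Navas (2011)]. The exponent in our analytic example is the one in Demanet and Townsend (2019). Minimax extrapolation in the covariate direction, a different problem, is treated in the preprint arXiv:2612.45279.

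The group classification that we use as a tool, Proposition 4.3, is the counterpart on the line of the theorem of Giblin and Markovic (2006) for the circle. We prove it by degree theory. Its last step rests on a characterization of affine groups by their fixed points, a subject that goes back to Narens (1981), Alper (1987) and Solodov (1991). We use the version of Carnevale (2025).

Section 2 contains the definitions and the estimator, and Section 3 the main results. Three auxiliary results are stated in Section 4 and applied in Section 5. They are proved in Appendices A and B.

## 2. Definitions and assumptions.

Let $\mathscr H$ be the group of increasing homeomorphisms of $\mathbb R$, with the topology of locally uniform convergence. Let $\mathscr D$ be the set of continuous, strictly increasing distribution functions on $\mathbb R$, with the supremum distance. Throughout, $F(\cdot\mid x)\in\mathscr D$ for all $x$, and $C=\infty$ is allowed. Every model $\mathscr G\subset\mathscr H$ contains the identity, which equals $g_{x_1}$. Write

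$$H(y\mid x)=P(Z\le y\mid x),\qquad H_1(y\mid x)=P(Z\le y,\Delta=1\mid x),$$

and let $\|u\|_A$ denote the supremum of $|u|$ over $A$.

Fix disjoint closed balls $U_0,U_1$ centered at $x_0,x_1$. Fix a design density that is bounded and bounded away from zero on these balls; our estimators do not use it. Fix also $s>0$, $L\ge1$ and $0<b<T$, and put $r_n=n^{-s/(2s+d)}$.

**(A1)** For $j=0,1$, every $y$ and $J\in\{H,H_1\}$, there is a polynomial $p$ of degree less than $s$ such that $|J(y\mid x)-p(x)|\le L\|x-x_j\|^s$ for $x\in U_j$.

**(A2)** On $[0,T]$, $F_e$ has a density with values in $[1/L,L]$. Moreover,
$$P(Z\ge T\mid x_1)\ge 1/L,\qquad P(Z\ge g_{x_0}(b)\mid x_0)\ge1/L .$$

Thus, on the scale of $\varepsilon$, follow-up reaches $T$ at $x_1$ but need only reach $b$ at $x_0$. The next condition concerns the model, and $M$ is a constant.

**(A3)** (i) $\mathscr G$ is closed under the addition of constants. Each $g\in\mathscr G$ is continuously differentiable on $[0,T]$, with $e^{-M}\le g'\le e^M$ there.

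(ii) For each $g\in\mathscr G$, the variation of $\log g'$ on $[0,T]$ is at most $M$. The map that equals $g$ on $[0,\infty)$ and equals $g(0)+t$ for $t<0$ also belongs to $\mathscr G$.

The last requirement holds whenever the model says nothing about the lower tail. Let $\mathscr P(\mathscr G)$ be the set of distributions satisfying (A1), (A2) and $g_x\in\mathscr G$ for all $x$. The loss of an estimator $\check F$, and the *modulus of continuation* of $\mathscr G$, are

$$\ell(\check F)=\sup_{y\le g_{x_0}(T)}|\check F(y)-F(y\mid x_0)|,$$

$$\omega(\delta)=\sup\{\|g-\tilde g\|_{[0,T]}:\ g,\tilde g\in\mathscr G,\ \|g-\tilde g\|_{[0,b]}\le\delta\}.$$

Under (A3)(i), $\delta\le\omega(\delta)\le\delta+e^MT$.

We now define the estimator. For $j=0,1$, let $W_1,\dots,W_n$ be the local polynomial weights at $x_j$. They use all monomials of degree less than $s$ and the uniform kernel on the ball of radius $a_n=n^{-1/(2s+d)}$, and are zero if the fit is singular. Put

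$$\hat H(y)=\sum_iW_iI(Z_i\le y),\qquad \hat H_1(y)=\sum_iW_i\Delta_iI(Z_i\le y),$$

$$\hat\Lambda(y)=\int_{(-\infty,y]}\frac{d\hat H_1(z)}{\max\{1-\hat H(z-),1/n\}},\qquad \tilde F_j(y)=1-\exp\Big\{-\sup_{z\le y}\hat\Lambda(z)\Big\}.$$

These Beran-type estimators are nondecreasing and right continuous. Let $\mathscr G_0$ be a countable subset of $\mathscr G$, dense for $\|\cdot\|_{[0,T]}$. Let $\hat g$ be its first element that minimizes

$$R(\gamma)=\|\tilde F_0\circ\gamma-\tilde F_1\|_{[0,b]}$$

over $\mathscr G_0$ to within $1/n$. The transfer estimator is

$$\hat F(y)=\begin{cases}\tilde F_0(y),&y\le\hat g(b/2),\\ \tilde F_1(\hat g^{-1}(y)\wedge T),&y>\hat g(b/2).\end{cases} \tag{2.1}$$

Next we define group models. The relation $D'^{-1}\circ D\in\mathscr G$ between $D,D'\in\mathscr D$ is an equivalence relation exactly when $\mathscr G$ is a group. If $x\mapsto g_x$ is continuous, only the path component of the identity in this group can occur. We therefore call any path-connected subgroup $\Gamma$ of $\mathscr H$ a *shape model*. Two examples are

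$$\mathrm{Aff}=\{t\mapsto m+\sigma t:\ m\in\mathbb R,\ \sigma>0\},\qquad \mathrm{Per}_p=\{g\in\mathscr H:\ g(t+p)=g(t)+p\text{ for all }t\},\quad p>0.$$

Replacing $Y$ by $\lambda(Y)$, with $\lambda\in\mathscr H$, replaces $\Gamma$ by $\lambda\Gamma\lambda^{-1}$.

**DEFINITION 2.1.** A shape model $\Gamma$ *permits transfer* if the following holds for every $L\ge1$, every $c\in\mathbb R$ and every compact $\mathscr K\subset\mathscr D$. There are estimators $\check F_n$ such that $\|\check F_n-F(\cdot\mid x_0)\|_{\mathbb R}\to0$ in probability, uniformly over the distributions for which

- (A1) holds and $x\mapsto g_x$ is a continuous map into $\Gamma$;
- $F_e$ and $F(\cdot\mid x_0)$ belong to $\mathscr K$;
- $P(C=\infty\mid x_1)\ge1/L$ and $P(C\ge c\mid x_0)\ge1/L$.

Finally, let $\psi(y\mid x)=\log\{-\log(1-F(y\mid x))\}$ and $\psi_e=\psi(\cdot\mid x_1)$. A *two-sided model* is any subgroup $\Gamma$ of $\mathscr H\times\mathscr H$. It asserts that

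$$\psi(\cdot\mid x)=\phi_x\circ\psi_e\circ g_x^{-1}\quad\text{for some }(g_x,\phi_x)\in\Gamma;$$

here $g_x$ is no longer defined by (1.2). When $Y$ is a log lifetime, translations in the first coordinate give the accelerated failure time model, and translations in the second give the Cox model. The model is *vacuous* if, for all $\psi_e,\psi\in\mathscr H$ and every finite set $A$, some $(g,\phi)\in\Gamma$ satisfies $\phi\circ\psi_e\circ g^{-1}=\psi$ on $A$.

## 3. Main results.

### 3.1. The minimax rate for an arbitrary model.

**THEOREM 3.1.** (a) *Under* (A3)(i), *the estimator* (2.1) *satisfies*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathscr P(\mathscr G)}P\{\ell(\hat F)>K\omega(Kr_n)\}=0 .$$

(b) *Under* (A3)(i), (ii), *there are positive constants $L_0,c_0$, depending only on $M$ and $T$, such that for $L\ge L_0$ and every $K>0$,*

$$\liminf_{n\to\infty}\inf_{\check F}\sup_{P\in\mathscr P(\mathscr G)}P\{\ell(\check F)\ge c_0\,\omega(Kr_n)\}>0 .$$

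Under the conditions of (b), a loss that is uniformly $o_P(\epsilon_n)$ is therefore attainable **if and only if** $\omega(Kr_n)=o(\epsilon_n)$ for every $K$. In particular, uniformly consistent transfer is possible if and only if $\omega(0+)=0$.

**EXAMPLE 3.1.** Assume (A3), and suppose the restrictions of the maps to $[0,T]$ lie in a finite-dimensional space in which no nonzero function vanishes on $[0,b]$. By equivalence of norms, $\omega(\delta)\asymp\delta$, so the minimax rate is $r_n$. This covers polynomials of any fixed degree. The location-scale model with bounded slopes has the same rate: apply (a) to it and (b) to the translations.

**EXAMPLE 3.2.** Let $E$ be the image of $\{1\le|w|<\rho\}$ under $w\mapsto b(2+w+w^{-1})/4$. This is an ellipse with foci $0$ and $b$. Suppose $T$ is the image of $\rho_T\in(1,\rho)$. Let $\mathscr G$ consist of the maps in $\mathscr H$ that equal $t+a+\varphi(t)$ on $[0,T]$, where $a\in\mathbb R$ and $\varphi$ is holomorphic on $E$ with $|\varphi|\le A$. For small $A$, Cauchy's estimates give (A3). As $\delta\to0$,

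$$\omega(\delta)\asymp\delta^{\vartheta},\qquad \vartheta=1-\log\rho_T/\log\rho .$$

For the upper bound, a difference of two maps that is at most $\delta$ on $[0,b]$ is at most $4A+\delta$ on $E$, and the three circles theorem applies. For the lower bound, take $\varphi=A\rho^{-k}(w^k+w^{-k})/2$, a Chebyshev polynomial in $t$, with the least $k$ such that $A\rho^{-k}\le\delta$. Thus this infinite-dimensional model transfers the tail at the minimax rate $n^{-\vartheta s/(2s+d)}$.

**REMARK 3.1.** No class satisfying (A3) is a weakest one. Adjoin the maps that have slope $2e^M$ on $[0,\infty)$ and slope 1 elsewhere. The enlarged class satisfies (A3) with a larger $M$, and $\omega(\delta)$ is unchanged for small $\delta$.

**REMARK 3.2.** Theorem 3.1 concerns one target value $x_0$ and the pointwise Hölder condition (A1). The least favorable regressions are piecewise constant in $x$. Their error densities are bounded above and below on $[0,T]$ but are not smooth. We do not claim the lower bound under stronger smoothness assumptions.

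### 3.2. The weakest shape model.

A point $y_0$ fixed by all of $\Gamma$ would force $P(Y\le y_0\mid x)$ to be the same for all $x$. We exclude such models and do not classify them.

**THEOREM 3.2.** *Let $\Gamma$ be a shape model whose elements have no common fixed point.*

(a) *$\Gamma$ permits transfer if and only if, for some $\lambda\in\mathscr H$, either $\lambda\Gamma\lambda^{-1}=\mathrm{Aff}$ or $\lambda\Gamma\lambda^{-1}\subset\mathrm{Per}_1$.*

(b) *$\Gamma$ permits transfer, while no strictly larger shape model does, if and only if $\lambda\Gamma\lambda^{-1}=\mathrm{Aff}$ for some $\lambda\in\mathscr H$. This is the case in which $\Gamma$ is model* (1.1) *for the response $\lambda(Y)$.*

The periodic case includes the pure location model. In both cases of (a), Theorem 3.1(a) gives the rate $r_n$ for the submodels with bounded slopes, provided (A2) and (A3)(i) hold on the scale $\lambda$ and, in the periodic case, $b\ge1$. For every other shape model without a common fixed point, the failure is complete.

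**THEOREM 3.3.** *Let $\Gamma$ be a shape model without a common fixed point that has neither of the forms in Theorem* 3.2(a). *Let $D_1,D_0,D_0'\in\mathscr D$, with $D_0=D_0'$ on $(-\infty,c]$. There are sequences of distributions $P_n$ and $P_n'$ with the following properties.*

(i) *The map $x\mapsto g_x\in\Gamma$ is continuous, and is constant on $U_0$ and on $U_1$. Moreover, $C=c$ on $U_0$ and $C=\infty$ elsewhere.*

(ii) *$F_e$ is the same under $P_n$ and $P_n'$, and converges uniformly to $D_1$.*

(iii) *$F(\cdot\mid x_0)$ converges uniformly to $D_0$ under $P_n$, and to $D_0'$ under $P_n'$.*

(iv) *The total variation distance between the laws of the two observed samples of size $n$ tends to zero.*

For $y>c$, the value $D_0'(y)$ can be any number in $(D_0(c),1)$. In the worst case, then, the model and the uncensored region leave the whole range that would be available with no model at all.

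**REMARK 3.3.** Theorem 3.3 is not a statement about identification. The increasing real-analytic diffeomorphisms of $\mathbb R$ form a shape model in which every map is determined by its restriction to a half-line, so the tail is identified. Since this group strictly contains Aff, the theorem applies to it nevertheless.

### 3.3. Models that contain the Cox model.

The two-sided model $\mathrm{Aff}\times\mathrm{Aff}$ reads

$$\psi(y\mid x)=\alpha(x)+\beta(x)\,\psi_e\Big(\frac{y-m(x)}{\sigma(x)}\Big),\qquad \beta,\sigma>0. \tag{3.1}$$

It contains (1.1), the extended hazard model of Etezadi-Amoli and Ciampi (1987) and the heteroscedastic hazards model of Hsieh (2001).

Call $\psi_e$ *self-similar* if, for some $(m,\sigma,\alpha,\beta)\ne(0,1,0,1)$ with $\sigma,\beta>0$, we have $\psi_e(m+\sigma t)=\alpha+\beta\psi_e(t)$ for all sufficiently negative $t$. The Weibull baseline, for which $\psi_e$ is affine, is an example.

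Let $\Theta$ be a compact set of values $\theta=(m,\sigma,\alpha,\beta)$ with $\sigma,\beta>0$. Put $\tilde\psi_j=\log\{-\log(1-\tilde F_j)\}$, and let $\hat\theta$ minimize

$$\sup_{a\le y\le c}\Big|\tilde\psi_0(y)-\alpha-\beta\tilde\psi_1\Big(\frac{y-m}{\sigma}\Big)\Big|$$

over $\Theta$ to within $1/n$. Estimate $F(\cdot\mid x_0)$ by substituting $\hat\theta$ and $\tilde\psi_1$ in (3.1).

**THEOREM 3.4.** (a) *A two-sided model containing the Cox and accelerated failure time models is nonvacuous if and only if it is contained in a product $A_1\times A_2$, where each factor is* Aff *or some* $\mathrm{Per}_p$. *Model* (3.1) *is the only maximal one among these nonvacuous models.*

(b) *Fix a distribution satisfying* (3.1) *and* (A1), *with parameter $\theta_0\in\Theta$ at $x_0$. Suppose $P(C=\infty\mid x_1)>0$ and $P(C\ge c\mid x_0)>0$. Suppose also that $\psi_e$ is continuously differentiable and not self-similar. Then, for every sufficiently negative $a$, the above estimator of $F(y\mid x_0)$ has error $O_P(r_n)$, uniformly for $y$ in any compact set.*

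In (b), the admissible values of $a$ depend on the distribution, and the rate is not claimed to be uniform over baselines.

## 4. Some auxiliary results.

The first lemma concerns the part of each conditional distribution that is observed directly.

**LEMMA 4.1.** *For $j=0,1$ and every $\kappa>0$,*

$$\sup\{|\tilde F_j(y)-F(y\mid x_j)|:\ P(Z\ge y\mid x_j)\ge\kappa\}=O_P(r_n),$$

*uniformly over the distributions satisfying* (A1).

The second lemma turns closeness of two maps in the supremum norm into closeness of likelihoods.

**LEMMA 4.2.** *Let $0<\delta\le1/2$, and let $h\in\mathscr H$ satisfy $h(b)\le T$. On $(-\infty,b]$, suppose that $h$ is piecewise continuously differentiable, that $\log h'$ has variation at most $4M$, and that*

$$e^{-M}\delta\le h(t)-t\le3e^M\delta .$$

*There are a constant $L_0\ge2$, depending only on $M$ and $T$, and a distribution $F_e\in\mathscr D$ with the following properties. Its density lies in $[1/L_0,L_0]$ on $[-1,T]$, it satisfies $F_e(h(b))=1/2$ and $1-F_e(T)\ge1/L_0$, and for $\varepsilon\sim F_e$,*

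$$P\{h(\varepsilon)\in A\}=(1-\delta)P\{\varepsilon\in A\}\quad\text{for all Borel }A\subset(-\infty,h(b)]. \tag{4.1}$$

Let $\Omega_k=\{t\in\mathbb R^k:t_1<\dots<t_k\}$, on which $\mathscr H$ acts coordinatewise.

**PROPOSITION 4.3.** *A path-connected subgroup $\Gamma$ of $\mathscr H$ without a common fixed point has exactly one of the following properties.*

(L) *$\lambda\Gamma\lambda^{-1}=\mathrm{Aff}$ for some $\lambda\in\mathscr H$.*

(P) *$\lambda\Gamma\lambda^{-1}\subset\mathrm{Per}_1$ for some $\lambda\in\mathscr H$.*

(V) *$\Gamma$ acts transitively on $\Omega_k$ for every $k$.*

## 5. Proofs of main results.

**PROOF OF THEOREM 3.1(a).** Write $g=g_{x_0}$ and $F_0=F(\cdot\mid x_0)$, so that $F_0\circ g=F_e$. Put

$$\eta=\max\{1/n,\ \|\tilde F_0-F_0\|_{(-\infty,g(b)]},\ \|\tilde F_1-F_e\|_{(-\infty,T]}\}.$$

By (A2) and Lemma 4.1, $\eta=O_P(r_n)$ uniformly. Put $\epsilon=6L\eta$. We work on the event $\epsilon\le b/2$, whose probability tends to one uniformly.

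Let $\gamma\in\mathscr G_0$ tend to $g$ uniformly on $[0,T]$. The uniform continuity of $F_0$ and the right continuity of $\tilde F_0$ at $g(b)$ give $\limsup R(\gamma)\le2\eta$. Hence $R(\hat g)\le3\eta$.

Let $t\in[\epsilon,b-\epsilon]$. If $\hat g(t)\ge g(t+\epsilon)$, then

$$\tilde F_0(\hat g(t))\ge\tilde F_0(g(t+\epsilon))\ge F_e(t+\epsilon)-\eta\ge F_e(t)+5\eta\ge\tilde F_1(t)+4\eta,$$

which contradicts $R(\hat g)\le3\eta$. The case $\hat g(t)\le g(t-\epsilon)$ is excluded in the same way. Thus

$$g(t-\epsilon)<\hat g(t)<g(t+\epsilon),\qquad \epsilon\le t\le b-\epsilon. \tag{5.1}$$

Both $g$ and $\hat g-g$ are $e^M$-Lipschitz on $[0,T]$. So (5.1) gives $\|\hat g-g\|_{[0,b]}\le2e^M\epsilon$, and therefore

$$\|\hat g-g\|_{[0,T]}\le w:=\omega(12Le^M\eta).$$

By (5.1), $g(0)<\hat g(b/2)<g(b)$. For $y\le\hat g(b/2)$, the error of (2.1) is thus at most $\eta$. For $\hat g(b/2)<y\le g(T)$, the numbers $t=g^{-1}(y)$ and $\hat t=\hat g^{-1}(y)\wedge T$ lie in $[0,T]$, and

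$$|\hat t-t|\le e^M|y\wedge\hat g(T)-\hat g(t)|\le e^M|g(t)-\hat g(t)|\le e^Mw .$$

Hence $|\tilde F_1(\hat t)-F_e(t)|\le\eta+Le^Mw$. Since $\eta\le w$, we obtain $\ell(\hat F)\le(1+Le^M)\,\omega(12Le^M\eta)$, which proves (a). □

**PROOF OF THEOREM 3.1(b).** Put $\delta=Kr_n$. Take $n$ so large that $\delta\le1/2$, that $b+3e^M\delta\le T$, and that the ball $B$ of radius $\delta^{1/s}$ about $x_0$ lies in $U_0$. Choose $g,g^*\in\mathscr G$ and $t^*\in[0,T]$ with

$$\|g-g^*\|_{[0,b]}\le\delta,\qquad g^*(t^*)-g(t^*)\ge\omega(\delta)/2 .$$

By (A3)(ii) we may assume that both maps have slope 1 on $(-\infty,0)$. Put $\tilde g=g^*+2\delta\in\mathscr G$. Then $\delta\le\tilde g-g\le3\delta$ on $(-\infty,b]$.

On $(-\infty,T]$, the slopes of $g$ and $\tilde g$ lie in $[e^{-M},e^M]$. Their logarithms have variation at most $2M$ each, counting the jump at 0. It follows that $h=g^{-1}\circ\tilde g$ satisfies the conditions of Lemma 4.2. Let $F_e$ be the distribution given by that lemma.

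Put $c=\tilde g(b)=g(h(b))$, and let $C=c$ on $U_0$ and $C=\infty$ elsewhere. Under $P$, let $g_x=g$ on $U_0$ and let $g_x$ be the identity elsewhere. Define $\tilde P$ in the same way, except that $g_x=\tilde g$ on $B$.

We have $\tilde g(\varepsilon)=g(h(\varepsilon))$. By (4.1), the likelihood ratio of $\tilde P$ to $P$ at an observation with $X\in B$ therefore equals $1-\delta$ if $\Delta=1$ and $1+\delta$ if $\Delta=0$. Under $P$, each case has conditional probability $1/2$. Outside $B$ the ratio is 1. The Kullback–Leibler divergence between the two samples is thus at most

$$n\chi^2(\tilde P,P)=n\delta^2P(X\in B)\le c_1n\delta^{2+d/s}=c_1K^{2+d/s}, \tag{5.2}$$

where $c_1$ depends only on the design.

Both distributions belong to $\mathscr P(\mathscr G)$ when $L\ge L_0$. Indeed, $H$ and $H_1$ are constant in $x$ on $U_1$, and under $P$ also on $U_0$. Under $\tilde P$, their difference from their value at $x_0$ is zero on $B$ and at most $\delta\le\|x-x_0\|^s$ on $U_0\setminus B$. This gives (A1). Condition (A2) follows from Lemma 4.2 and from

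$$P(Z\ge g_{x_0}(b)\mid x_0)=1-F_e(b)\ge1/2,$$

which holds under both distributions.

The point $y^*=g(t^*)$ is at most $g(T)\wedge\tilde g(T)$, and $\tilde g^{-1}(y^*)\le t^*-e^{-M}\omega(\delta)/2$. The two values of $F(y^*\mid x_0)$ therefore differ by at least

$$L_0^{-1}\min\{1,e^{-M}\omega(\delta)/2\}\ge2c_0\,\omega(\delta)$$

for a suitable $c_0=c_0(M,T)>0$, because $\omega(\delta)\le1+e^MT$. By (5.2) and the two-point bound [Tsybakov (2009), Theorem 2.2], every estimator has loss at least $c_0\omega(\delta)$, with probability at least $\frac14\exp(-c_1K^{2+d/s})$, under one of $P$ and $\tilde P$. □

**PROOF OF THEOREM 3.3.** By Proposition 4.3, $\Gamma$ has property (V). Put $p=D_0(c)$ and $k=n^2$. Let $N$ be the largest integer with $Np/k<1$; for large $n$, $N\ge k+1$. For $1\le j\le N$, let $t_j,y_j,y_j'$ be the quantiles of order $jp/k$ of $D_1,D_0,D_0'$. Then $y_j=y_j'$ for $j\le k$, and $y_k=c$. By (V), choose $g,\tilde g\in\Gamma$ with

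$$g(t_j)=y_j\quad(j\le N),\qquad \tilde g(t_{j+1})=y_j'\quad(j<N).$$

The map $h=\tilde g^{-1}\circ g$ sends $I_j=(t_j,t_{j+1}]$ onto $I_{j+1}$ for $1\le j<k$.

Define the measure $F_e$ to equal $D_1$ outside $I_2\cup\dots\cup I_k$. On $I_{j+1}$, for $1\le j<k$, let it be the image under $h^j$ of the restriction of $D_1$ to $I_1$. Then $F_e\in\mathscr D$ and $F_e(t_j)=jp/k$ for all $j\le N$. By monotonicity, $F_e$, $F_e\circ g^{-1}$ and $F_e\circ\tilde g^{-1}$ are within $2/k$ of $D_1$, $D_0$ and $D_0'$, respectively.

For a Borel set $A\subset(y_1,c]$, we have $g^{-1}(A)\subset I_1\cup\dots\cup I_{k-1}$ and $\tilde g^{-1}(A)=h(g^{-1}(A))$. These two sets have equal $F_e$-measure. So the laws of $g(\varepsilon)$ and $\tilde g(\varepsilon)$ agree on $(y_1,c]$. They give mass $p/k$ and $2p/k$ to $(-\infty,y_1]$. After censoring at $c$, their total variation distance is therefore at most $2/k$.

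Choose a spherical shell around $U_0$ that is disjoint from $U_1$ and has design probability at most $1/k$. Under $P_n$, let $g_x=g$ on $U_0$, let $g_x$ follow a path in $\Gamma$ from $g$ to the identity across the shell, and let it be the identity elsewhere. Define $P_n'$ in the same way with $\tilde g$, and take the censoring in (i). Then (i)–(iii) hold, and the distance in (iv) is at most $3n/k=3/n$. □

**PROOF OF THEOREM 3.2.** Suppose (L) or (P) holds, and let $A$ be the conjugate of Aff or $\mathrm{Per}_1$ that contains $\Gamma$. This group is closed in $\mathscr H$, and each of its elements is determined by its restriction to any half-line. The map $(D_0,D_1)\mapsto D_0^{-1}\circ D_1$ is continuous from $\mathscr D^2$ to $\mathscr H$. Hence

$$\mathscr S=\{(D_0,D_1)\in\mathscr K^2:\ D_0^{-1}\circ D_1\in A\}$$

is compact. The map $\Pi(D_0,D_1)=(D_0|_{(-\infty,c]},D_1)$ is continuous, and it is injective on $\mathscr S$ because its value determines $D_0^{-1}\circ D_1$ on a half-line. Its inverse is therefore uniformly continuous on $\Pi(\mathscr S)$.

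In the class of Definition 2.1, $P(Z\ge c\mid x_0)$ is bounded away from zero, by compactness of $\mathscr K$. Also $P(Z\ge y\mid x_1)\ge(1-F_e(y))/L$. Lemma 4.1, together with monotonicity in the upper tail of $F_e$, shows that $\Pi(\tilde F_0,\tilde F_1)$ is uniformly consistent for $\Pi(F(\cdot\mid x_0),F_e)$. From a countable dense subset of $\mathscr S$, choose a pair whose image under $\Pi$ is nearest to $\Pi(\tilde F_0,\tilde F_1)$ to within $1/n$. Its first component is uniformly consistent on the whole line. Thus $\Gamma$ permits transfer.

Otherwise, apply Theorem 3.3 with $D_0\ne D_0'$. The three convergent sequences in (ii) and (iii), together with their limits, form a compact set $\mathscr K\subset\mathscr D$. The distributions $P_n$ and $P_n'$ lie in the corresponding class of Definition 2.1. By (iii) and (iv), no estimator is consistent along both sequences. This proves (a).

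For (b), suppose $\Gamma$ has property (L) and $\Gamma'\supsetneq\Gamma$ is a shape model. Since $\Gamma'$ is transitive on $\Omega_2$, it does not have property (P). If it had property (L), each of its elements would be determined by its values at two points, and so $\Gamma'=\Gamma$. By (a), $\Gamma'$ does not permit transfer.

If instead $\Gamma$ has property (P), it is strictly contained in $\lambda^{-1}\mathrm{Per}_2\lambda$. This group is path connected, because $\mathrm{Per}_2$ is convex, and it is conjugate to $\mathrm{Per}_1$. It is therefore a strictly larger shape model that permits transfer. □

**PROOF OF THEOREM 3.4(a).** Let $\Gamma_1$ be the first projection of $\Gamma$. Let $\Gamma^0$ be the path component of the identity in $\{g:(g,\mathrm{id})\in\Gamma\}$. The group $\Gamma^0$ is normal in $\Gamma_1$ and contains all translations, so Proposition 4.3 applies to it.

In case (V), we can choose $g\in\Gamma^0$ with $g(\psi_e^{-1}(\psi(y)))=y$ on any given finite set, so $\Gamma$ is vacuous.

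In case (L), the fixed-point-free elements of $\Gamma^0$, together with the identity, form a simply transitive group. This group contains the translations, and so equals the translation group.

In case (P), the centralizer of $\Gamma^0$ in $\mathscr H$ is closed and nontrivial. It consists of translations, since it commutes with all translations.

In the last two cases, therefore, $\Gamma_1$ normalizes a nontrivial closed group of translations. If this group is $p\mathbb Z$, then $\Gamma_1\subset\mathrm{Per}_p$. If it is $\mathbb R$, then $g(t+v)-g(t)$ does not depend on $t$ for $g\in\Gamma_1$, so $\Gamma_1\subset\mathrm{Aff}$. The same argument applies to the second coordinate. Thus a nonvacuous $\Gamma$ lies in one of the stated products.

Conversely, each such product is nonvacuous. Take $\psi_e$ to be the identity. Take three equally spaced points, whose spacing is the period of $A_1$ if $A_1$ is periodic. Their images under $g^{-1}$ are equally spaced. The two increments of $\phi\circ g^{-1}$ over these points are then equal if $A_2=\mathrm{Aff}$, and differ by at most $2p$ if $A_2=\mathrm{Per}_p$. So not every $\psi$ can be matched.

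A product with a periodic factor can be enlarged by doubling the period, whereas Aff lies in no $\mathrm{Per}_p$. Hence $\mathrm{Aff}\times\mathrm{Aff}$ is the unique maximal nonvacuous model. □

**PROOF OF THEOREM 3.4(b).** Put $\Psi_\theta(y)=\alpha+\beta\psi_e((y-m)/\sigma)$. With $t=(y-m)/\sigma$, its four partial derivatives in $\theta$ are nonzero multiples of $1$, $\psi_e(t)$, $\psi_e'(t)$ and $t\psi_e'(t)$.

These functions are linearly independent on every left half-line. To see this, suppose that

$$(a_1+a_2t)\psi_e'(t)=a_3+a_4\psi_e(t)$$

on such a half-line, with coefficients not all zero. For sufficiently negative starting points, $\psi_e$ then maps solutions of $\dot t=a_1+a_2t$ on the unit time interval to solutions of $\dot w=a_3+a_4w$. The time-one maps of these two equations are increasing and affine, and are not both the identity. So $\psi_e$ would be self-similar.

The derivatives at $\theta_0$ are consequently independent on some compact interval $[a_0,c]$. Hence $\|\Psi_\theta-\Psi_{\theta_0}\|_{[a_0,c]}\ge c_2\|\theta-\theta_0\|$, with $c_2>0$, on an open neighborhood $V$ of $\theta_0$. For $\theta\in\Theta\setminus V$, the functions $\Psi_\theta$ and $\Psi_{\theta_0}$ differ somewhere on $(-\infty,c]$, since $\psi_e$ is not self-similar. By compactness, for every sufficiently negative $a$ there is $c_3>0$ with

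$$\|\Psi_\theta-\Psi_{\theta_0}\|_{[a,c]}\ge c_3\|\theta-\theta_0\|\quad\text{for all }\theta\in\Theta. \tag{5.3}$$

By Lemma 4.1, $\tilde\psi_0$ has error $O_P(r_n)$ on $[a,c]$, and $\tilde\psi_1$ has error $O_P(r_n)$ on every compact set. The criterion defining $\hat\theta$ thus differs from the left side of (5.3) by $O_P(r_n)$, uniformly on $\Theta$. Hence $\hat\theta-\theta_0=O_P(r_n)$. The conclusion follows because $\psi_e$ is locally Lipschitz. □

## APPENDIX A

**Results needed for the rates.**

**PROOF OF LEMMA 4.1.** Normalize the local polynomial Gram matrix by $na_n^d$. Its expectation is bounded, with eigenvalues bounded away from zero, and its entries have variance $O(1/(na_n^d))$. So there is an event, depending only on the design and with probability tending to one, on which the weights reproduce polynomials of degree less than $s$ and

$$\sum_i|W_i|\le c_4,\qquad \sum_iW_i^2\le c_4/(na_n^d)=c_4r_n^2 .$$

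Condition on the design, within this event. By (A1), the biases of $\hat H$ and $\hat H_1$ are at most $c_4La_n^s=c_4Lr_n$, uniformly in $y$. After symmetrization and ordering of the $Z_i$, each centered process is a sequence of partial sums with independent random signs. Doob's inequality bounds the expected supremum of the centered process by $4(\sum_iW_i^2)^{1/2}$. Hence

$$\xi=\max\{\|\hat H-H(\cdot\mid x_j)\|_{\mathbb R},\ \|\hat H_1-H_1(\cdot\mid x_j)\|_{\mathbb R}\}=O_P(r_n)$$

uniformly.

Put $S(z)=1-H(z-\mid x_j)$ and $\hat S(z)=1-\hat H(z-)$. Suppose $S(y)\ge\kappa$ and $\max(\xi,1/n)\le\kappa/2$. Then $\hat S\ge\kappa/2$ on $(-\infty,y]$, and $1/\hat S$ has variation at most $4c_4/\kappa^2$ there. Since $F(\cdot\mid x_j)$ is continuous,

$$\Lambda(y):=-\log(1-F(y\mid x_j))=\int_{(-\infty,y]}\frac{dH_1(z\mid x_j)}{S(z)}.$$

Therefore

$$\hat\Lambda(y)-\Lambda(y)=\int_{(-\infty,y]}\frac{d(\hat H_1-H_1)}{\hat S}+\int_{(-\infty,y]}\Big(\frac1{\hat S}-\frac1S\Big)dH_1 .$$

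Integrating the first term by parts shows that the right side is at most $(2/\kappa+4c_4/\kappa^2+2/\kappa^2)\xi$ in absolute value. Taking the running supremum does not increase this error, because $\Lambda$ is nondecreasing. Finally, $v\mapsto1-e^{-v}$ is 1-Lipschitz on $[0,\infty)$. □

**PROOF OF LEMMA 4.2.** Put $t_j=h^{1-j}(b)$ and $I_j=(t_{j+1},t_j]$ for $j\ge0$. The lengths of these intervals lie in $[e^{-M}\delta,3e^M\delta]$. They partition $(-\infty,h(b)]$, and $h$ maps $I_j$ onto $I_{j-1}$ for $j\ge1$.

Let $\mu_j$ be the image of the uniform distribution on $I_0$ under $h^{-j}$. Its density on $I_j$ is $(h^j)'/|I_0|$, where we use left derivatives. For $t,t'\in I_j$,

$$|\log(h^j)'(t)-\log(h^j)'(t')|\le\sum_{i=0}^{j-1}|\log h'(h^i(t))-\log h'(h^i(t'))|\le4M,$$

because $I_j,\dots,I_1$ are disjoint subintervals of $(-\infty,b]$. The density of $\mu_j$ thus lies between $e^{-4M}/|I_j|$ and $e^{4M}/|I_j|$.

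Let $\nu$ be the law of $h(b)$ plus a standard exponential variable, and define

$$F_e=\frac\delta2\sum_{j\ge0}(1-\delta)^j\mu_j+\frac12\nu .$$

This is a probability measure with a positive density, and $F_e(h(b))=1/2$. On $I_j$ its density lies between $e^{-5M}(1-\delta)^j/6$ and $e^{5M}/2$. If $I_j$ meets $[-1,T]$, then $j\le e^M(T+1)/\delta$, and so

$$(1-\delta)^j\ge\exp\{-2e^M(T+1)\}.$$

On $(h(b),T]$ the density lies in $[e^{-T}/2,1/2]$, and $1-F_e(T)\ge e^{-T}/2$. This gives $L_0$.

Finally, $h(\varepsilon)\le h(b)$ exactly when $\varepsilon\le b$, and $h$ carries $\mu_j$ to $\mu_{j-1}$. For Borel $A\subset(-\infty,h(b)]$, therefore,

$$P\{h(\varepsilon)\in A\}=\frac\delta2\sum_{j\ge1}(1-\delta)^j\mu_{j-1}(A)=(1-\delta)P\{\varepsilon\in A\}. \qquad\square$$

## APPENDIX B

**Results needed for Proposition 4.3.** Throughout, $\Gamma$ is path connected and has no common fixed point. We use the standard properties of the Brouwer degree: additivity, homotopy invariance, local constancy and the product rule [Deimling (1985), Chapter 1].

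Call a $k$-tuple $t$ of distinct real numbers *mobile* if there are a bounded open set $W\subset\mathbb R^k$ and a continuous map $\theta\mapsto\gamma_\theta$ from $\bar W$ to $\Gamma$ such that $\theta\mapsto\gamma_\theta t$ has nonzero degree on $W$ at some point $z$ outside the image of $\partial W$.

Mobility does not depend on the order of the coordinates. It passes from $t$ to $gt$, for $g\in\Gamma$, on replacing $\gamma_\theta$ by $\gamma_\theta g^{-1}$. The orbit of a mobile tuple contains a neighborhood of $z$, and so is open. Since $\Omega_k$ is connected, $\Gamma$ is transitive on $\Omega_k$ if all its points are mobile. Every point of $\Omega_1$ is mobile, because some path in $\Gamma$ moves it.

**LEMMA B.1.** *Suppose all points of $\Omega_k$ are mobile. Let $t\in\Omega_k$, and let $u$ differ from the coordinates of $t$. If $(t,u)$ is not mobile, then every element of $\Gamma$ that fixes $t$ also fixes $u$.*

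**PROOF.** *Step 1: good balls.* Let $z\in\Omega_k$, and choose a family such that $\theta\mapsto\gamma_\theta z$ has nonzero degree at some $z'$. The point $z'$ lies in the orbit of $z$. Take a path $g_v$, $0\le v\le1$, in $\Gamma$ with $g_0=\mathrm{id}$ and $g_1z'=z$. The homotopy $g_v\gamma_\theta z-g_vz'$ has no zero on $\partial W$. Replacing $\gamma_\theta$ by $g_1\gamma_\theta$, we may therefore assume $z'=z$. Put $\Phi(\theta)=\gamma_\theta z$.

Let $B\subset\Omega_k$ be an open ball about $z$ that misses $\Phi(\partial W)$. The boundary of each component of $W\cap\Phi^{-1}(B)$ is mapped outside $B$. Only finitely many components meet the compact set $\Phi^{-1}(z)$. By additivity, $\Phi$ has nonzero degree at $z$ on one of them. Replacing $W$ by this component gives

$$W\text{ connected},\quad \Phi(W)\subset B,\quad \Phi(\partial W)\cap B=\emptyset,\quad \deg(\Phi,W,t')=N\ne0\ \text{ for all }t'\in B. \tag{B.1}$$

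Call a ball with such a family *good*. All sufficiently small balls about any point of $\Omega_k$ are good.

For $t'\in B$, a *$B$-path from $t'$* is a path $g_v$ in $\Gamma$ with $g_0=\mathrm{id}$ and $g_vt'\in B$ for all $v$. Such paths can be concatenated and reversed, after multiplication on the right by a fixed element of $\Gamma$. If $B$ is good, some $B$-path carries $t'$ to any prescribed $t''\in B$. Indeed, join a preimage $\theta_0$ of $t'$ to a preimage of $t''$ by a path $\theta_v$ in $W$, and take $\gamma_{\theta_v}\gamma_{\theta_0}^{-1}$.

*Step 2: small loops.* Let $B$ be a good ball containing $t$. Let $\Gamma_B$ be the group of endpoints $g_1$ of those $B$-paths from $t$ for which $g_1t=t$. We show that $\Gamma_B$ fixes $u$.

Choose $\theta_0\in W$ with $\Phi(\theta_0)=t$, and put $\beta_\theta=\gamma_\theta\gamma_{\theta_0}^{-1}$. Then $\beta_\theta t=\Phi(\theta)$. By connectedness of $W$, $\beta_\theta\in\Gamma_B$ whenever $\Phi(\theta)=t$. Thus

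$$S=\{\beta_\theta u:\ \Phi(\theta)=t\}$$

is a nonempty compact subset of the orbit $\Gamma_Bu$.

Suppose this orbit is not a single point. It then has neither a maximum nor a minimum, since an extreme point would be fixed by $\Gamma_B$. So it contains points $u^-<\min S$ and $u^+>\max S$. Take a $B$-path $g_v$ from $t$ with $g_1(t,u^-)=(t,u^+)$, and define

$$\Xi(\theta,v)=\beta_\theta(t,u)-g_v(t,u^-),\qquad (\theta,v)\in\bar W\times[0,1].$$

Consider the linear homotopy from $\Xi$ to $(\Phi(\theta)-t,\ 1/2-v)$. For $\theta\in\partial W$, its first $k$ coordinates do not all vanish, by (B.1) and the convexity of $B$. For $v\in\{0,1\}$, they all vanish only if $\Phi(\theta)=t$. The last coordinate is then positive at $v=0$ and negative at $v=1$. So the homotopy has no zero on the boundary, and $\Xi$ has degree $-N\ne0$ at the origin.

The maps

$$(\theta,v)\mapsto g_{wv}^{-1}\beta_\theta(t,u)-g_{wv}^{-1}g_v(t,u^-),\qquad 0\le w\le1,$$

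all have the same zeros as $\Xi$, and so have the same degree. Taking $w=1$, we see that $(\theta,v)\mapsto g_v^{-1}\beta_\theta(t,u)$ has nonzero degree at $(t,u^-)$. Hence $(t,u)$ is mobile, a contradiction.

*Step 3: arbitrary loops.* Let $O$ be the orbit of $(t,u)$. None of its points is mobile. Let $\pi:O\to\Omega_k$ be the projection on the first $k$ coordinates, which is onto. For a good ball $B$, call two points of $\pi^{-1}(B)$ equivalent if a $B$-path carries one to the other. By Steps 1 and 2, $\pi$ maps every equivalence class bijectively onto $B$.

If $B'\subset B$ is also good, then equivalence over $B'$ implies equivalence over $B$. The classes over $B'$ are therefore the restrictions of the classes over $B$. It follows that the classes form a base for a topology on $O$ in which $\pi$ is a covering map.

Now let $g\in\Gamma$ fix $t$, and let $g_v$ be a path from the identity to $g$. The curve $v\mapsto g_v(t,u)$ is continuous in this topology, because each sufficiently short piece of it is given by a $B$-path. It lifts the loop $v\mapsto g_vt$. The convex set $\Omega_k$ is simply connected, so the lift is closed. Hence $g(u)=u$. □

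We also need the following part of Theorem A of Carnevale (2025). *If every nonidentity element of a subgroup of $\mathscr H$ has at most two fixed points, then the subgroup is abelian or semiconjugate to a group of affine maps.* A semiconjugacy is a continuous, nondecreasing surjection of $\mathbb R$ that intertwines the two actions.

Suppose such a subgroup is transitive on $\Omega_2$. It is not abelian, because a transitive abelian group acts freely. The semiconjugacy is injective, because if it identified one pair of points it would identify every pair. The subgroup is thus conjugate to a subgroup of Aff, and by transitivity on $\Omega_2$ to Aff itself. In particular, it is not transitive on $\Omega_3$.

**PROOF OF PROPOSITION 4.3.** The three properties exclude each other: a group with property (P) is not transitive on $\Omega_2$, and a group with property (L) is transitive on $\Omega_2$ but not on $\Omega_3$.

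If all tuples are mobile, (V) holds. Otherwise there is $k\ge1$ such that all points of $\Omega_1,\dots,\Omega_k$ are mobile while some $p\in\Omega_{k+1}$ is not. By Lemma B.1, an element of $\Gamma$ that fixes $k$ coordinates of a point in the orbit of $p$ also fixes the remaining coordinate.

Suppose first that $k=1$. Then $p_1$ and $p_2$ have the same stabilizer. So $\tau(\gamma p_1)=\gamma p_2$, for $\gamma\in\Gamma$, defines a bijection $\tau$ of $\mathbb R$ that commutes with $\Gamma$ and satisfies $\tau(y)>y$. Any compact interval is contained in the interval traced by $\gamma_vp_1$ for some path $\gamma_v$ in $\Gamma$. Over the latter interval, the graph of $\tau$ is the compact set $\{\gamma_vp:0\le v\le1\}$. Hence $\tau$ is continuous. It is therefore an increasing homeomorphism with $\tau(y)>y$, and so is conjugate in $\mathscr H$ to $y\mapsto y+1$. This gives (P).

Suppose now that $k\ge2$. We claim that only the identity has $k$ or more fixed points. Let $g\ne\mathrm{id}$ have at least $k$ fixed points, and let $J$ be a component of the complement of its fixed set. Choose $k$ fixed points $t_1<\dots<t_k$ that include the finite endpoints of $J$. Then $J$ is one of the $k+1$ intervals that they determine, say the $i$th. By transitivity on $\Omega_k$, some $\gamma\in\Gamma$ maps $p$, with its $i$th coordinate deleted, to $(t_1,\dots,t_k)$. The point $\gamma p_i$ lies in $J$ and must be fixed by $g$. This contradiction proves the claim.

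If $k\ge3$, consider the stabilizer of $k-3$ points, acting on the open half-line to their right (on the whole line if $k=3$). It is transitive on increasing triples there, and its nonidentity elements have at most two fixed points there. We have seen that this is impossible. Hence $k=2$, and the consequence of Carnevale's theorem stated above gives (L). □
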